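# Kamp's theorem and determinism for first-order temporal logic modulo theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** On finite words, propositional linear temporal logic is as expressive as first-order logic, compiles into deterministic automata, and can be rewritten using only past operators. We determine modulo which background theories each of these facts holds for first-order linear temporal logic (FOLTL), when the symbols of the theory are rigid and the time-varying relations are uninterpreted. Our main result is that expressive completeness has a single obstruction. FOLTL is as expressive as first-order logic with explicit timestamps if and only if it can say, for relations of each arity, that the current value has occurred before. Completeness holds modulo integer arithmetic with addition and multiplication, even on infinite words. It fails modulo every infinite NIP structure, such as Presburger arithmetic or the real field. We also prove that all FOLTL sentences have deterministic first-order automata exactly when the theory satisfies a counting condition on finite-variable types, and that all have pure-past equivalents exactly when the domains have bounded finite size.

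## 1 Introduction

The use of linear temporal logic (LTL) on finite words rests on three classical facts. The logic is *expressively complete*: it can state every first-order property of a word (Kamp 1968). Its formulas compile into *deterministic* automata, on which synthesis and monitoring are based. Finally, every formula has a *pure-past* equivalent (Gabbay et al. 1980), from which such an automaton can be read off directly.

Systems that handle data call for first-order LTL (FOLTL), usually modulo a background theory such as arithmetic. Geatti, Gianola, and Gigante (2024) introduced *first-order automata* for this setting. They translate every FOLTL sentence into an automaton, and every pure-past sentence into a deterministic one. They leave determinization open.

Without a background theory, FOLTL is known to be expressively incomplete (Toman and Niwiński 1996; Abiteboul, Herr, and Van den Bussche 1999). For instance, it cannot say that two states of a finite word are equal. The proof for finite words counts the information that temporal operators can carry across a cut of the word. That count does not apply when quantifiers range over a rich infinite structure.

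In this paper we characterize the theories modulo which each of the three facts holds. Throughout, the theory governs the rigid symbols, and specifications may use uninterpreted time-varying relations of any arity. Our contributions are these:

1. we prove that FOLTL is expressively complete modulo a theory if and only if it defines "the current letter has occurred before" in every arity, and we give an equivalent condition that involves no temporal operators (Theorem 1);
2. we deduce that Kamp's theorem *holds* for FOLTL modulo $(\mathbb Z,+,\times)$ and modulo Peano arithmetic, on finite and infinite words (Theorem 2), and that it fails modulo every infinite NIP structure (Theorem 3);
3. we show that all FOLTL sentences have deterministic automata if and only if the theory provides enough finite-variable types (Theorem 4);
4. we exhibit one sentence that has no pure-past equivalent modulo any theory with infinite or arbitrarily large domains (Theorem 5).

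The three properties form a strict hierarchy.

| Theory | Pure-past equivalents | Expressive completeness | Deterministic automata |
|---|---|---|---|
| domains of bounded finite size | yes | yes | yes |
| $(\mathbb Z,+,\times)$; Peano arithmetic | no | yes | yes |
| $(\mathbb Z,+,<)$; $(\mathbb R,+,<)$; $(\mathbb R,+,\times,<)$ | no | no | yes |
| an infinite pure set; $(\mathbb Q,<)$ | no | no | no |

Section 2 fixes the setting, and Section 3 introduces our main tool. Sections 4, 5 and 6 treat expressive completeness, determinism, and the pure-past fragment. Section 7 discusses related work. Proofs are collected in the Appendix.

## 2 Preliminaries

**Theories and words.** A *theory* $\mathcal T$ is a nonempty class of one-sorted structures over a finite relational signature $\Sigma_0$, each with at least two elements. It may consist of the countable models of some axioms, or of one intended structure. Functions are represented by their graphs.

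Let $\Sigma$ be a finite relational signature disjoint from $\Sigma_0$. A *letter* over $M\in\mathcal T$ is any interpretation of $\Sigma$ in $M$, possibly by infinite relations. A *word* is a nonempty finite sequence $\sigma_0\ldots\sigma_{n-1}$ of letters over the same $M$. Infinite words, indexed by $\mathbb N$, are considered only where stated.

Two relations $P,Q$ can be *packed* into the single relation
$$(u=v\land P(\bar x))\lor(u\ne v\land Q(\bar y)),$$
from which both are first-order definable. We therefore usually take $\Sigma=\{R\}$, with $R$ of some arity $r$, and identify letters with subsets of $M^r$. An equation between relations abbreviates the corresponding universally quantified equivalence.

**Logics.** FOLTL extends first-order logic over $\Sigma_0\cup\Sigma$ with the operators *tomorrow* $\mathsf X$, *yesterday* $\mathsf Y$, *until* $\mathsf U$ and *since* $\mathsf S$. Variables keep their values over time. We write $\mathsf F\alpha$ for $\top\,\mathsf U\,\alpha$ and $\mathsf O\alpha$ for $\top\,\mathsf S\,\alpha$. All these operators are definable from the strict ones,
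$$\alpha\,\mathsf U^+\beta:=\mathsf X(\alpha\,\mathsf U\,\beta),\qquad \alpha\,\mathsf S^+\beta:=\mathsf Y(\alpha\,\mathsf S\,\beta).$$
The *depth* of a formula is the nesting depth of strict operators when it is written in this way. Sentences are read at the first position. *Pure-past* sentences use no future operators and are read at the last position.

*Timestamp logic* (TFO) is two-sorted first-order logic, with data variables ranging over $M$ and time variables ranging over positions. Its atoms are equalities, the atoms of $\Sigma_0$, $s<t$, and $R(t,\bar x)$. Every FOLTL formula translates into TFO. We call FOLTL *expressively complete* modulo $\mathcal T$ if, for every $\Sigma$, each TFO formula with at most one free time variable agrees with some FOLTL formula on all words, positions and assignments.

We write FO[<] for first-order logic over ordinary words with monadic predicates.

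**Proposition 1** (Kamp 1968; Gabbay et al. 1980). *On finite and infinite words, every FO[<] formula with one free variable is equivalent to a propositional formula built with $\mathsf U^+$ and $\mathsf S^+$. On finite words, every FO[<] sentence is equivalent to a propositional pure-past formula read at the last position.*

Either the data or the time can be unfolded out of a formula.

**Lemma 1.** *Fix $M\in\mathcal T$.*

1. *Fix a finite set $A$ of letters and values for the free data variables. On words over $A$, a pure-past formula of depth $d$ is equivalent to a propositional pure-past formula of depth at most $d$. A TFO formula whose time quantifiers are nested $q$ deep is equivalent to an FO[<] formula of quantifier rank at most $q$.*
2. *Fix a word $\sigma_0\ldots\sigma_{n-1}$ and a position. There, an FOLTL formula is equivalent to a first-order formula over $(M,\sigma_0,\ldots,\sigma_{n-1})$ with no additional variables and no greater quantifier rank.*

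**Automata.** The states of a first-order automaton are interpretations in $M$ of a finite state signature $\Gamma$. Geatti, Gianola, and Gigante call the automaton *deterministic* when its initial and successor states are implicitly defined. By the theorem of Beth (1953), the definitions can be made explicit, and one extra proposition can record that a run has blocked.

On nonempty words we may therefore use the following form. Each relation of $\Gamma$ has an initial value defined using equality alone, and a first-order update formula over $\Sigma_0\cup\Sigma\cup\Gamma$. Acceptance is a $\Gamma$-sentence evaluated in the last state.

## 3 Catalogues of Letters

TFO can hold on to a letter by keeping a time variable at its position, whereas FOLTL can only keep data values. We therefore ask whether letters can be *named* by tuples of data values.

**Definition 1** (Catalogue). Catalogues are defined inductively. Let $C_1,\ldots,C_m$ be catalogues, where $m\ge0$, and let $\theta(\bar y)$ be a first-order formula over $\Sigma_0\cup\{R,C_1,\ldots,C_m\}$. Then $C=\mathrm{first}[\theta]$ is a *catalogue*.

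On a given word, $C(\bar b)$ is the first letter that satisfies $\theta(\bar b)$ when taken as the value of $R$. If there is none, $C(\bar b)=\sigma_0$. As a relation symbol, $C$ denotes $\{(\bar b,\bar a):\bar a\in C(\bar b)\}$. We say that $C$ *lists* the letter $C(\bar b)$, and that $\bar b$ is a *name* of that letter.

Intuitively, a catalogue searches the word in a fixed number of rounds. Each round asks one first-order question for every tuple $\bar b$, and may use all answers from earlier rounds.

**Lemma 2.** *On finite and infinite words:*

1. *each catalogue is defined, at every position, by an FOLTL formula;*
2. *for any two catalogues, some catalogue lists exactly the letters listed by either;*
3. *the relation "$C(\bar b)$ first occurs no later than $C(\bar b')$" is first-order definable from catalogues.*

**Definition 2** (Searchable theory). $\mathcal T$ is *searchable* if, for every arity $r$, there is one catalogue that lists all letters of every word.

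**Example 1.** Say that $\mathcal T$ *codes finite sets* if for every $r$ there is a $\Sigma_0$-formula $\varepsilon(\bar x,\bar y)$ such that, in each $M\in\mathcal T$, every finite subset of $M^r$ has the form $\{\bar a:M\models\varepsilon(\bar a,\bar b)\}$. Let
$$\theta(\bar y,\bar z):=\forall\bar x\,\big((\varepsilon(\bar x,\bar y)\to R(\bar x))\land(\varepsilon(\bar x,\bar z)\to\neg R(\bar x))\big).$$
Suppose that a letter first occurs at position $i$. For each $j<i$, choose a tuple on which $\sigma_i$ and $\sigma_j$ differ. Let $\bar b$ code the chosen tuples that belong to $\sigma_i$, and let $\bar c$ code the others. Then $i$ is the first position satisfying $\theta(\bar b,\bar c)$. Hence $\mathrm{first}[\theta]$ lists all letters of every finite or infinite word.

## 4 Expressive Completeness

Consider the following TFO formulas, where $R$ has arity $r$ and $p$ is a time-varying proposition:
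$$\begin{aligned}\mathit{seen}_r(t)&:=\exists s\,(s<t\land R(s)=R(t)),\\ \mathit{meet}_r&:=\exists s\,\exists t\,(p(s)\land\neg p(t)\land R(s)=R(t)).\end{aligned}$$
They are variants of the classical counterexample to completeness. Our main theorem says that, whatever the theory, there is no other obstruction.

**Theorem 1.** *For every theory $\mathcal T$, the following are equivalent:*

1. *FOLTL is expressively complete modulo $\mathcal T$;*
2. *$\mathit{seen}_r$ is FOLTL-definable modulo $\mathcal T$ for every $r$;*
3. *$\mathit{meet}_r$ is FOLTL-definable modulo $\mathcal T$ for every $r$;*
4. *$\mathcal T$ is searchable.*

The proof has two main steps. The first eliminates time quantifiers. If a time quantifier has a witness, then it has one that can be reached from the other time variables by boundedly many temporal jumps. Names allow these jumps to be described by data values, so the time quantifier becomes a block of data quantifiers.

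**Lemma 3.** *If $\mathcal T$ is searchable, then FOLTL is expressively complete modulo $\mathcal T$. If the catalogues also list all letters of infinite words, then the translation is also correct on infinite words.*

The second step extracts a catalogue from an arbitrary definition of $\mathit{meet}_r$. A letter that escapes this catalogue can be inserted into a suitably padded word without the definition noticing.

**Lemma 4.** *For every FOLTL sentence $\phi$ over $R$ and $p$ there is a catalogue $C$ with the following property. Let $w$ be a word over $\{R\}$. If $\phi$ agrees with $\mathit{meet}_r$ on all words whose values of $R$ are letters of $w$, then $C$ lists all letters of $w$.*

Example 1 and Lemma 3 give Kamp's theorem for arithmetic.

**Theorem 2.** *If $\mathcal T$ codes finite sets, then FOLTL is expressively complete modulo $\mathcal T$, on finite and infinite words. This applies to $(\mathbb N,+,\times)$, to $(\mathbb Z,+,\times)$, and to the class of all models of Peano arithmetic.*

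Note that words carry no clock, so positions cannot simply be identified with numbers. By Lemma 1, even TFO modulo arithmetic cannot say that a constant word has even length.

In the other direction, recall that a structure is *NIP* if every formula defines in it a family of sets of finite Vapnik–Chervonenkis dimension. Examples include $(\mathbb Z,+,<)$, the ordered real field, and all stable or o-minimal structures.

**Theorem 3.** *If $\mathcal T$ contains an infinite NIP structure, then $\mathit{meet}_1$ is not FOLTL-definable modulo $\mathcal T$, even on words in which all values of $R$ are finite.*

## 5 Deterministic Automata From FOLTL

Let $L^k$ be first-order logic restricted to the variables $x_1,\ldots,x_k$. For a structure $\mathfrak A$, let $N_k(\mathfrak A)$ be the number, possibly infinite, of $L^k$-types of $k$-tuples realized in $\mathfrak A$.

**Definition 3** (Spacious theory). $\mathcal T$ is *spacious* if for every $r$ there is a $k$ such that
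$$N_k(M,\sigma_1,\ldots,\sigma_m)\ge m$$
for all $M\in\mathcal T$ and all distinct $\sigma_1,\ldots,\sigma_m\subseteq M^r$.

Intuitively, a deterministic automaton with $k$ variables cannot separate tuples of the same type, so types are its units of memory. The definition asks for one unit for each distinct letter.

**Theorem 4.** *For every theory $\mathcal T$, the following are equivalent:*

1. *every TFO sentence is equivalent modulo $\mathcal T$ to a deterministic automaton;*
2. *the same holds for every FOLTL sentence;*
3. *the same holds, for every $r$, for the sentence "the last letter has occurred before";*
4. *$\mathcal T$ is spacious.*

The automaton for a TFO sentence keeps a short word equivalent to the input, and finds room for it by refining a partition of $M^k$. Write $u\equiv_q v$ if $u$ and $v$, viewed as ordinary words over a finite alphabet, satisfy the same FO[<] sentences of rank at most $q$.

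**Encoding 1** (From TFO to deterministic automata). Let $\phi$ be a TFO sentence whose time quantifiers are nested at most $q\ge1$ deep, and let $k\ge1$. A state consists of:

- a total preorder on $M^k$ with finitely many classes, called *cells*;
- a stored word $u$, each position of which occupies its own cell;
- an acceptance bit.

Initially there is one cell, $u$ is empty, and the bit is false. On reading $\sigma$, the automaton does the following.

1. It splits the cells according to all atomic formulas in $x_1,\ldots,x_k$ over $\Sigma_0\cup\{R\}$, with $R$ interpreted as $\sigma$.
2. Let $Z_i(\bar a)$ be the set of cells containing a tuple that differs from $\bar a$ at most in coordinate $i$. It splits the cells according to $(Z_1(\bar a),\ldots,Z_k(\bar a))$.
3. Each position of $u$ keeps only the first part of its former cell. The letter $\sigma$ is appended to $u$ and placed in the first free cell.
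4. If the stored word is now $\equiv_q$-equivalent to one of its proper prefixes, it is replaced by that prefix.
5. The bit is set to the truth value of $\phi$ on the stored word.

The main point of the proof is that, for a spacious theory and a suitable $k$, step 3 always finds a free cell.

Call $\mathcal T$ *bounded* if the sizes of its structures have a finite bound.

**Proposition 2.**

1. *Bounded theories are searchable, and searchable theories are spacious.*
2. *$\mathcal T$ is spacious if, for some $k$, $N_k(M)$ is infinite for every $M\in\mathcal T$. This applies to $(\mathbb Z,+,<)$, $(\mathbb R,+,<)$ and $(\mathbb R,+,\times,<)$.*
3. *$\mathcal T$ is not spacious if it contains arbitrarily large finite structures, or an infinite structure that eliminates quantifiers in the finite relational signature $\Sigma_0$.*

Since every FOLTL sentence has a nondeterministic automaton, item 3 implies that first-order automata cannot be determinized in general.

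## 6 The Limits of Pure-Past FOLTL

A natural route to a deterministic automaton is to rewrite the specification in the pure-past fragment first. As a general method, this works only when the logic is essentially propositional.

**Theorem 5.** *Every FOLTL sentence has a pure-past equivalent modulo $\mathcal T$ if and only if $\mathcal T$ is bounded. If $\mathcal T$ is not bounded, then*
$$\psi:=\mathsf F\big(p\land\forall x\,(\neg Q(x)\ \mathsf U\ P(x))\big)$$
*has no pure-past equivalent.*

A memory argument cannot prove this for every theory, because $\psi$ has a deterministic automaton modulo each spacious one. We show instead that, when $d$ elements are in use, a pure-past definition of $\psi$ needs depth greater than $d$.

For propositional logics, expressive completeness goes together with *separation*, the property that every formula is a Boolean combination of past, present and future formulas (Gabbay 1989). A separated form of $\mathsf O(\neg\mathsf Y\top\land\psi)$, read at the last position, would yield a pure-past equivalent of $\psi$. Thus FOLTL modulo arithmetic is expressively complete but lacks separation.

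## 7 Discussion, Related Work, and Open Problems

The closest earlier work is that of Abiteboul, Herr, and Van den Bussche (1999). They use communication complexity to separate future FOLTL from FOLTL, and FOLTL from TFO, on finite temporal databases. Toman and Niwiński (1996) also prove the latter separation. Our test formulas, and the counting direction of Theorem 4, come from this line of work. Theorem 3 extends the second separation to NIP backgrounds, using the model theory behind the collapse theorem of Baldwin and Benedikt (2000). To our knowledge, the characterizations in Theorems 1, 4 and 5 and the positive result of Theorem 2 are new.

Lemma 3 uses Kamp's theorem as a black box. It adapts the test-point method of quantifier elimination (Cooper 1972; Ferrante and Rackoff 1975), and its use of monotone jumps is related to Fortin (2019). The ordered refinement of types in Encoding 1 is due to Abiteboul and Vianu (1995); see also Dawar, Lindell, and Weinstein (1995). Monitors that update auxiliary relations by first-order formulas were studied by Chomicki (1995) and by Havelund and Peled (2021).

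One consequence of our proofs conflicts with a statement of Geatti, Gianola, and Gigante, which we do not use. Over an infinite pure set, the unary case of "the last letter has occurred before" has an equality-free monadic automaton but no deterministic one. Finite-control automata can be determinized by the subset construction. Hence their reduction from monadic to finite-control automata cannot preserve languages in general.

We have not treated theories that constrain the time-varying symbols. Our conditions range over all arities, and we do not know whether a single arity suffices. We also do not know whether an infinite structure with a decidable first-order theory can be searchable.

## Appendix A: Proofs

### Proof of Lemma 1

For item 1, use induction on the formula. Once its data variables have values, a relational atom depends only on the letter at its position. A data quantifier becomes a disjunction, indexed by $M$, of formulas of bounded depth or rank. Over a finite alphabet, only finitely many such formulas are inequivalent, so the disjunction is equivalent to a finite one.

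For item 2, on a fixed finite word each temporal operator is a finite Boolean combination of its arguments at the various positions. ∎

### Proof of Lemma 2

Write $\Diamond\alpha$ for $\mathsf O\alpha\lor\mathsf F\alpha$. After replacing earlier catalogues in $\theta$ by their definitions, $\mathrm{first}[\theta](\bar y,\bar x)$ is defined by
$$\Diamond\big(\theta\land\neg\mathsf{YO}\theta\land R(\bar x)\big)\ \lor\ \big(\neg\Diamond\theta\land\Diamond(\neg\mathsf Y\top\land R(\bar x))\big).$$
For item 2, take $\mathrm{first}[(u=v\land R=C(\bar y))\lor(u\ne v\land R=C'(\bar z))]$.

For item 3, let $D=\mathrm{first}[R=C(\bar y)\lor R=C(\bar z)]$. The required relation is $D(\bar b,\bar b')=C(\bar b)$. ∎

### Proof of Lemma 3

The argument covers finite and infinite words together. Call the positions, together with two extra elements $-\infty$ and $+\infty$, *points*. The points are well ordered. For an FOLTL formula $\alpha$, under an assignment to its free variables, define maps on points by
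$$\begin{aligned}\mathrm{next}_\alpha(i)&=\inf\{j>i: j\text{ is a position satisfying }\alpha\},\\ \mathrm{prev}_\alpha(i)&=\sup\{j<i: j\text{ is a position satisfying }\alpha\},\end{aligned}$$
where $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. A *jump* is a finite, possibly empty, composition of such maps. Every jump is monotone.

**Claim 1.** *For jumps $f,g$ and an FOLTL formula $\beta$, the following conditions on a position $i$ are FOLTL-definable: "$f(i)\le g(i)$" and "$f(i)$ is a position satisfying $\beta$".*

*Proof.* Treat $\beta$ and the finitely many subscripts in $f$ and $g$ as monadic predicates. Both conditions are then FO[<]-definable, handling $\pm\infty$ by case distinctions. Apply Proposition 1, and substitute the formulas back for the predicates. ■

**Claim 2.** *For each jump $f$ there is a finite set $f^\flat$ of jumps with the following property. For every word, assignment and point $m$, if $\{i:f(i)\ge m\}$ is nonempty, then its least element is $h(m)$ for some $h\in f^\flat$.*

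*Proof.* For the identity, take the identity.

For $f=\mathrm{next}_\alpha$, we have $f(i)\ge m$ iff no position $j$ with $i<j<m$ satisfies $\alpha$, that is, iff $i\ge\mathrm{prev}_\alpha(m)$.

For $f=\mathrm{prev}_\alpha$, there are three cases.

- If $m=-\infty$, the least element is $\mathrm{prev}_\bot(m)$.
- If $m=+\infty$, it can only be $+\infty=\mathrm{next}_\bot(m)$.
- Otherwise, it is the successor of the first position $j\ge m$ satisfying $\alpha$, namely $\mathrm{next}_\top(\mathrm{next}_\alpha(\mathrm{prev}_\top(m)))$.

For $f\circ g$, let $m'$ be least with $f(m')\ge m$. By monotonicity, $f(g(i))\ge m$ iff $g(i)\ge m'$. So take all $h'\circ h$ with $h\in f^\flat$ and $h'\in g^\flat$. ■

A *flat* formula is built by Boolean connectives and data quantifiers from two kinds of atoms:

- *unary atoms* "$\alpha$ holds at $s$", where $\alpha$ is an FOLTL formula;
- *binary atoms* $f(s)\le g(t)$, where $f,g$ are jumps and $s,t$ are distinct time variables.

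Let $s_0$ be the free time variable of the given TFO formula, or a dummy variable if there is none. We may assume that $s_0$ is never quantified. All TFO atoms can be written as flat formulas, with pure data atoms evaluated at $s_0$. A flat formula whose only time variable is $s_0$ is an FOLTL formula. It therefore suffices to prove the following.

**Claim 3.** *If $\chi(t,s_0,\ldots,s_l)$ is flat, then $\exists t\,\chi$ is equivalent to a flat formula in $s_0,\ldots,s_l$.*

*Proof.* Each FOLTL formula in a unary atom on $t$ defines a time-varying relation on all its free variables. Pack these relations into one relation $D$, with value $D_i$ at position $i$. The values $D_i$ form a word over $M$. Take a catalogue $C$ that lists all letters in the arity of $D$, express $R=C(\bar y)$ in FOLTL by Lemma 2, and substitute the definition of $D$ for $R$. The resulting formula $\nu(\bar y)$ has this property: for every position $i$ there is a $\bar b$ such that $\nu(\bar b)$ holds exactly at the positions $j$ with $D_j=D_i$.

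Now consider the binary atoms involving $t$, under any fixed assignment to the other variables. As $t$ increases, each changes its truth value at most once. By Claim 2, an atom $g(s)\le f(t)$ can become true only at a point $h(g(s))$ with $h\in f^\flat$. Likewise, an atom $f(t)\le g(s)$ can become false only at a point $h(\mathrm{next}_\top(g(s)))$ with $h\in f^\flat$.

Let $K$ be the finite set of all these terms, together with $\mathrm{prev}_\bot(s_0)$. Rename their data variables to fresh variables $\bar z$. For fixed $s_0,\ldots,s_l$, a *cut* is the value of a term of $K$ under some assignment to $\bar z$. In particular, $-\infty$ is a cut.

Suppose that $i'\le i$ are positions with $D_{i'}=D_i$ and that $(i',i]$ contains no cut. Then every atom of $\chi$ has the same value for $t=i'$ and $t=i$, under every data assignment. Hence so does $\chi$.

Let $i$ be a witness for $\exists t\,\chi$. Only finitely many points precede $i$, so there is a greatest cut $c\le i$. Choose $\bar b$ for $i$ as above, and put
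$$i'=\mathrm{next}_{\nu(\bar b)}(\mathrm{prev}_\top(c)).$$
This is the first position at or after $c$ where $D$ has the value $D_i$. Thus $c\le i'\le i$, and $i'$ is also a witness.

Take $\bar y$ fresh, and put $\tau_\kappa=\mathrm{next}_{\nu(\bar y)}(\mathrm{prev}_\top(\kappa))$ for $\kappa\in K$. We have shown that
$$\exists t\,\chi\ \equiv\ \bigvee_{\kappa\in K}\exists\bar z\,\exists\bar y\,\big(\tau_\kappa\text{ is a position}\ \land\ \chi[t/\tau_\kappa]\big).$$
Each $\tau_\kappa$ is a jump applied to one variable $s_j$. After the substitution, an atom with two distinct time variables is still a binary atom. An atom with only one time variable is equivalent to a unary atom by Claim 1. So the right-hand side is flat. ■

Eliminating time quantifiers from the inside out proves the lemma. ∎

### Proof of Lemma 4

Write $\phi$ with strict operators, and let $d$ be its depth. The *stop formula* of $\alpha\,\mathsf U^+\beta$ or $\alpha\,\mathsf S^+\beta$ is $\beta\lor\neg\alpha$. The formula $\alpha\,\mathsf U^+\beta$ holds iff its stop formula holds at some later position and $\beta$ holds at the first such position. The case of $\mathsf S^+$ is symmetric.

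Let $\Phi_j$ consist of the subformulas and stop formulas of $\phi$ that have depth at most $j$. The *$j$-label* of a position is the set of instances $\delta(\bar a)$, with $\delta\in\Phi_j$ and $\bar a$ in $M$, that hold there.

Fix $w=\sigma_0\ldots\sigma_{n-1}$ over $M$. A *coloured letter* is a pair $(\sigma,c)$, where $\sigma$ occurs in $w$ and $c\in\{0,1\}$ is the value of $p$. For $j=0,\ldots,d$ we construct a catalogue $C_j$ that does not depend on $w$. Let $X_j$ be the set of coloured letters $(\sigma,c)$ such that $C_j$ does not list $\sigma$ on $w$. We also construct coloured words $U_j$ and $W_j$, and a *block* $B_j(y)$ for each $y\in X_j$. A *$j$-word* is a word
$$U_j\,B_j(y_1)\cdots B_j(y_m)\,W_j\qquad(m\ge0,\ y_1,\ldots,y_m\in X_j).$$
We maintain three invariants.

- **(a)** The $j$-labels on $U_j$, on $W_j$, and on each block $B_j(y)$ are the same in all $j$-words and for all occurrences of that block.
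- **(b)** The block $B_j(y)$ contains $y$. Its other coloured letters, and those of $U_jW_j$, belong to a set $E_j$. All letters appearing in $E_j$ are listed by $C_j$, and none appears with both colours.
- **(c)** The words $U_j$, $W_j$ and $B_j(\sigma,c)$ are *interpreted* in $M$ expanded by finitely many catalogues of $w$ and, for the block, by $R=\sigma$. That is, first-order formulas independent of $w$ define a set of tuples, a total preorder on it whose classes are the positions, and the coloured letter at each position.

Start with $C_0=\mathrm{first}[\top]$, $U_0=(\sigma_0,0)$, $W_0$ empty, $B_0(y)=y$, and $E_0=\{(\sigma_0,0)\}$. The invariants hold.

**The next catalogue.** Interpreted words are closed under concatenation, using equality patterns as tags. On an interpreted word, temporal operators become quantifiers over tuples. By (a), the labels of a block can be read in $U_jB_j(y)W_j$. Hence, for $\delta\in\Phi_j$, the condition
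$$\delta(\bar z)\text{ belongs to the $j$-label of some position of }B_j(R,c)\tag{1}$$
is first-order over $\Sigma_0$, $R$ and catalogues, for letters $R$ not listed by $C_j$.

Starting from $C=C_j$, perform two passes, first with $c=0$ and then with $c=1$. In pass $c$, use Lemma 2 to join to $C$, simultaneously for all $\delta\in\Phi_j$, the catalogues
$$\mathrm{first}[\,R\text{ is not listed by }C,\text{ and (1) holds}\,].$$
Let $G_c$ be the set of letters newly listed in pass $c$, and let $C_{j+1}$ be the final catalogue. The sets $G_0$ and $G_1$ are disjoint, and $C_j$ lists none of their members. Put
$$V=\prod_{\sigma\in G_0}B_j(\sigma,0)\ \prod_{\sigma\in G_1}B_j(\sigma,1),$$
where each product follows the order of first occurrence in $w$. By (a), $V$ has well-defined $j$-labels.

**Claim 4.** *If $y\in X_{j+1}$, then every instance in a $j$-label of $B_j(y)$ belongs to some $j$-label of $V$.*

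*Proof.* Let $y=(\sigma,c)$, and let the instance be $\delta(\bar a)$. The letter $\sigma$ satisfied the search for $\delta(\bar a)$ in pass $c$. That search therefore returned a previously unlisted letter $\sigma'$ satisfying (1). So $\sigma'\in G_c$, and $B_j(\sigma',c)$ is a factor of $V$. ■

**The next words.** Define
$$U_{j+1}=U_jV,\qquad B_{j+1}(y)=V\,B_j(y)\,V,\qquad W_{j+1}=VW_j.$$

Invariant (b) holds with $E_{j+1}=E_j\cup(G_0\times\{0\})\cup(G_1\times\{1\})$.

For (c), it suffices to interpret each of the two products in $V$. A position is represented by a pair $(\bar b,\bar u)$, where $C_{j+1}(\bar b)\in G_c$ and $\bar u$ represents a position of $B_j(C_{j+1}(\bar b),c)$. Membership in $G_c$ is definable from the catalogues before and after pass $c$. Compare pairs first by the first occurrence of the named letter, using Lemma 2, and then by the preorder of the block. This is well defined, because the interpretation of a block depends on the letter and not on its name.

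For (a), every $(j+1)$-word is a $j$-word, so the $j$-labels on all its pieces are fixed. Consider an instance of a subformula $\alpha\,\mathsf U^+\beta$ of depth at most $j+1$. At a position of $W_{j+1}$, its value depends only on the $j$-labels of $W_{j+1}$. Any other position lies in $U_{j+1}$ or in a block, and that piece is immediately followed by a copy of $V$. There are two cases.

- The stop instance holds later in the piece or in that copy of $V$. Then the value is determined by the $j$-labels of the piece and of $V$.
- Otherwise, the stop instance holds nowhere in $V$. By Claim 4, it holds nowhere in any block $B_{j+1}(y)$. The value is then determined by the $j$-labels of $W_j$.

Neither the case that applies nor the resulting value depends on the surrounding blocks. The argument for $\mathsf S^+$ is symmetric. Every formula of $\Phi_{j+1}$ is built from atoms and such temporal subformulas by connectives and data quantifiers. This proves (a).

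**Conclusion.** Take $C=C_d$, and suppose that it does not list some letter $\sigma$ of $w$. Then
$$U_dW_d\qquad\text{and}\qquad U_d\,B_d(\sigma,0)\,B_d(\sigma,1)\,W_d$$
are both $d$-words. By (a), $\phi$ has the same value at their first positions. By (b), the first word violates $\mathit{meet}_r$ and the second satisfies it. This contradicts the assumption on $\phi$. ∎

### Proofs of Theorems 1 and 2

In Theorem 1, the implication (1)⇒(2) is immediate. For (2)⇒(3), observe that $\mathit{meet}_r$ holds iff at some position the value of $R$ has occurred before but the value of the packed pair $(R,p)$ has not. Lemma 4 gives (3)⇒(4), and Lemma 3 gives (4)⇒(1).

Theorem 2 follows from Example 1 and Lemma 3. The theories mentioned in it code finite sets by Gödel coding. ∎

### Proof of Theorem 3

We use the following result.

**Proposition 3** (Baldwin and Benedikt 2000). *Every infinite NIP structure has an elementary extension $N$ with an infinite subset $I$ for which the following holds, after naming finitely many constants. The pair $(N,I)$ defines a structure $I_0$ on $I$ that is either a pure set or a dense linear order without endpoints, and:*

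1. *every relation on $I$ definable without parameters in the pair is quantifier-free definable without parameters in $I_0$;*
2. *for every formula $\delta(\bar x,\bar z)$ of the pair there is a formula $\pi(\bar v,\bar z)$ of $I_0$ such that each trace $\delta(\bar b,I)$, with $\bar b$ in $N$, equals $\pi(\bar c,I)$ for some $\bar c$ in $I$.*

Here $I$ is an indiscernible sequence indexed by $\mathbb R$ in a sufficiently saturated model. Item 2 is the definability of types over $I$. It holds in every model of the theory of the pair, and so is uniform by compactness. For signatures without an order, see Chernikov and Simon (2013, Section 3.1; 2015, Remark 2).

Let $M\in\mathcal T$ be infinite and NIP. The *rank-$q$ type* of a tuple over a set $A$ is the set of $\Sigma_0$-formulas of quantifier rank at most $q$, with parameters in $A$, that it satisfies.

**Claim 5.** *For all $q$ and $k$, there is a finite $A\subseteq M$ over which $k$-tuples realize fewer than $2^{|A|}$ rank-$q$ types.*

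*Proof.* Work in the pair $(N,I)$. Let $\Delta$ be a finite set of formulas $\delta(\bar x,\bar z)$. By item 2, the traces $\delta(\bar b,I)$ for $\delta\in\Delta$ are jointly coded by a tuple in $I$ of fixed length. The relation "$\bar v$ codes the $\Delta$-traces of $\bar x$" is defined by a formula $\gamma_\Delta(\bar x,\bar v)$ of the pair.

We show by induction on $q$ that, for each $k$, there is a finite $\Delta$ such that the $\Delta$-traces of a $k$-tuple determine its rank-$q$ type over $I$. For $q=0$, take the atomic formulas. For the inductive step, take $\Delta$ for $q$ and $k+1$. Suppose that $\bar b$ and $\bar b'$ have the same trace for the formula $\exists y\,\gamma_\Delta(\bar x,y,\bar v)$. Then for each $e$ there is an $e'$ such that $\bar be$ and $\bar b'e'$ share a code, and conversely. Hence $\bar b$ and $\bar b'$ have the same rank-$(q+1)$ type over $I$. So this single formula works for $q+1$ and $k$.

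Now take $\Delta$ for the given $q$ and $k$, with codes of length $s$. Let $A\subseteq I$ have size $n$, and let $\bar c$ code the traces of $\bar b$. A formula $\eta(\bar x,\bar a)$ of rank at most $q$, with $\bar a$ in $A$, holds of $\bar b$ iff
$$\exists\bar x\,(\gamma_\Delta(\bar x,\bar c)\land\eta(\bar x,\bar a)).$$
By item 1, this depends only on the quantifier-free type of $\bar c$ over $A$ in $I_0$. There are $O(n^s)$ such types, which is fewer than $2^n$ for large $n$.

For fixed $n$, the existence of $n$ distinct elements over which fewer than $2^n$ rank-$q$ types of $k$-tuples are realized is a first-order statement. It therefore transfers from $N$ to $M$. ■

Suppose that $\phi$ defines $\mathit{meet}_1$ on words with finite values of $R$. Let $C(\bar y,x)$ be the catalogue of Lemma 4, let $k=|\bar y|$, and let $q$ be the quantifier rank of its FOLTL definition. Choose $A$ by Claim 5, and let $w$ enumerate all subsets of $A$. Then $C$ lists all of them.

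By Lemma 1(2), $C$ is defined on $w$ by a $\Sigma_0$-formula of rank at most $q$ with parameters in $A$, since membership in a letter is a disjunction of equalities. Names of different subsets thus have different rank-$q$ types over $A$. This gives at least $2^{|A|}$ types, a contradiction. ∎

### Proof of Theorem 4

The implication (1)⇒(2) is immediate. For (2)⇒(3), the required sentence is
$$\mathsf F\big(\mathsf X\top\land\forall\bar x\,(R(\bar x)\leftrightarrow\mathsf F(\neg\mathsf X\top\land R(\bar x)))\big).$$

**(3)⇒(4).** Take an automaton for arity $r$, with $c$ state relations. Let $k$ bound its arities and the number of variables in its formulas. Fix distinct letters $\sigma_1,\ldots,\sigma_m$ over $M$, and put $N=N_k(M,\sigma_1,\ldots,\sigma_m)$. We may assume that $N$ is finite.

Definability in $L^k$ is preserved when $L^k$-definable relations of arity at most $k$ are substituted into $L^k$-formulas. So every state reached on these letters consists of $L^k$-definable relations, and there are at most $2^{cN}$ such states. Words enumerating different subsets of the $m$ letters reach different states, because appending a letter of the symmetric difference distinguishes them. Hence $m\le cN$.

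Finally, $N_{k+1}\ge2N_k$, since a new coordinate may equal the first one or differ from it. Thus $k+c$ witnesses Definition 3.

**(4)⇒(1).** Let $\exp_0(m)=m$ and $\exp_{h+1}(m)=2^{\exp_h(m)}$.

**Claim 6.** *For all $r$ and $h$ there is a $k$ such that $N_k(M,\sigma_1,\ldots,\sigma_m)\ge\exp_h(m)$ for all $M\in\mathcal T$ and all distinct $r$-ary letters.*

*Proof.* The case $h=0$ is Definition 3. Suppose that $k$ works for $h$, and let $k'\ge k$ witness Definition 3 for arity $k$. If $N=N_k(M,\bar\sigma)$ is infinite, so is $N_{k'}(M,\bar\sigma)$. Otherwise, the unions of $L^k$-types are $2^N$ distinct $k$-ary relations, each $L^k$-definable in $(M,\bar\sigma)$. The expansion of $M$ by these relations realizes at least $2^N$ types in $L^{k'}$. Substituting their definitions shows that $(M,\bar\sigma)$ does too. ■

Let $\phi$ and $q$ be as in Encoding 1. The relation $\equiv_q$ is a congruence. Over $m\ge1$ letters it has at most $\exp_h(m)$ classes, for some $h$ depending only on $q$. Choose $k$ for this $h$ by Claim 6.

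We first check that the steps of Encoding 1 are first-order. The stored word is represented by a preorder on the occupied tuples and a relation giving the letter at each of them. In step 1, the parts of a cell are ordered by a fixed order on atomic types. In step 2, they are ordered lexicographically, where two sets of cells are compared at the first cell of their symmetric difference. Here, and in step 3, a quantifier over cells is a quantifier over $k$-tuples. Step 4 expresses the $q$-round Ehrenfeucht–Fraïssé game, using that equality of stored letters is first-order. Step 5 evaluates a fixed formula on an interpreted word. Composing the steps gives the update formulas.

We now prove by induction that, after reading $w$:

- the stored word $u$ uses only letters of $w$, and $u\equiv_q w$;
- the prefixes of $u$, including the empty one, are pairwise inequivalent;
- if $w$ is nonempty, tuples in the same cell satisfy the same atomic formulas over $\Sigma_0$ and all letters of $w$.

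Suppose that $\sigma$ is read next, and let $\sigma_1,\ldots,\sigma_m$ be the distinct letters of $w\sigma$. We show that step 3 finds a free cell. If step 1 or step 2 splits a cell, then there are more cells than before, and hence more than $|u|$.

Otherwise, tuples in the same cell satisfy the same atomic formulas over $(M,\bar\sigma)$ and have the same sets $Z_i$. By induction on formulas, they have the same $L^k$-type. The number of cells is then at least
$$N_k(M,\bar\sigma)\ge\exp_h(m)\ge|u|+1,$$
where the last inequality holds because the prefixes of $u$ are inequivalent.

So $u\sigma$ can be stored, and $u\sigma\equiv_q w\sigma$. Step 4 preserves this equivalence and makes the prefixes pairwise inequivalent again. Step 1 preserves the third invariant. As $q\ge1$, the stored word is nonempty. By Lemma 1(1), $\phi$ has the same value on it as on the input, so the acceptance bit is correct. ∎

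### Proof of Proposition 2

1. Suppose that all structures have at most $n$ elements. Quantify existentially over $e_1,\ldots,e_n$, require that they enumerate the domain, and replace each data quantifier by a finite disjunction or conjunction over them. A TFO formula becomes an FO[<] formula over finitely many atoms, and Proposition 1 applies. So FOLTL is expressively complete, and $\mathcal T$ is searchable by Theorem 1.

   Next, let $C$ list all letters of every word, and consider a word $\sigma_1\ldots\sigma_m$ of distinct letters. By Lemmas 1(2) and 2, each condition $C(\bar y)=\sigma_i$ is $L^k$-definable in $(M,\bar\sigma)$, for a $k$ depending only on $C$. These $m$ conditions are satisfiable and mutually exclusive, so $N_k\ge m$.

2. Expanding a structure does not decrease $N_k$. In the three examples, $y=nx$ is definable with three variables for every $n\ge1$, by reusing variables in $\exists z\,(z=(n-1)x\land z+x=y)$. Hence $N_3$ is infinite.

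3. A structure of size $n$ has $2^n$ unary letters and only $n^k$ tuples of length $k$. This settles the first case.

   In the second case, let $r\ge2$ bound the arities of $\Sigma_0$. Take as letters all $2^{n^r}$ subsets of $A^r$, where $|A|=n$. They are definable with parameters in $A$. So the type of a $k$-tuple in the expansion is determined by its quantifier-free type over $A$ in $M$. For fixed $k$ there are $2^{O(n^{r-1})}$ such types, which is too few for large $n$. ∎

For a pure set there are at most $(n+k)^k$ types over $A$, so unary letters already violate the condition. As the proof of (3)⇒(4) in Theorem 4 treats each arity separately, this justifies the remark on the unary case in Section 7.

### Proof of Theorem 5

If $\mathcal T$ is bounded, eliminate data quantifiers as in the proof of Proposition 2(1), and apply the second part of Proposition 1.

Suppose that $\mathcal T$ is not bounded and that $\psi$ has a pure-past equivalent of depth $d$. Choose $M\in\mathcal T$ with distinct elements $a_1,\ldots,a_d$. Consider the following letters, in which all unmentioned symbols are false or empty:

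- $\#$, where $p$ is true;
- $i^+$, where $P=\{a_i\}$, and $i^-$, where $Q=\{a_i\}$, for $1\le i\le d$;
- $\dashv$, where $P=M$.

Call $i^+$ and $i^-$ the *$i$-letters*. If $u$ does not contain $\dashv$, then $u{\dashv}$ satisfies $\psi$ iff $u$ has an occurrence of $\#$ such that, for every $i$, the next $i$-letter, if there is one, is $i^+$.

For a possibly empty word $u$ over this alphabet, let $\mathrm{st}_j(u)$ be the set of propositional pure-past formulas $\alpha\,\mathsf S^+\beta$ of depth at most $j$ that hold at a position appended to $u$. This set does not depend on the appended letter, and it takes finitely many values.

The *$j$-view* of a position with letter $a$ and preceding prefix $u$ is the pair $(\mathrm{st}_j(u),a)$. It determines all pure-past formulas of depth at most $j$ at that position, and it determines $\mathrm{st}_j(ua)$. Moreover, a formula $\alpha\,\mathsf S^+\beta$ of depth at most $j+1$ belongs to $\mathrm{st}_{j+1}(u)$ iff $u$ has a last position satisfying $\beta\lor\neg\alpha$ and $\beta$ holds there.

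Write $v\approx_jv'$ if $\mathrm{st}_j(uv)=\mathrm{st}_j(uv')$ for all $u$. This is a congruence of finite index. It satisfies $v^j\approx_jv^{j+1}$, by induction on $j$. Indeed, if this holds for $j$, then in $uv^n$ all copies of $v$ after the $j$-th have the same $j$-views. Hence $\mathrm{st}_{j+1}(uv^n)$ is constant for $n\ge j+1$. The quotient by $\approx_j$ is therefore a finite aperiodic monoid.

**Claim 7.** *For each $j\le d$ there are words $g_j\approx_jb_j$, over $\#$ and the $i$-letters with $i\le j$, such that:*

- *for some $\#$ in $g_j$ and every $i\le j$, the next $i$-letter in $g_j$ exists and is $i^+$;*
- *for every $\#$ in $b_j$ there is an $i\le j$ whose next $i$-letter in $b_j$ exists and is $i^-$.*

*Proof.* Let $g_0=\#$, and let $b_0$ be empty. For the inductive step, abbreviate $g_j$, $b_j$, $(j+1)^+$ and $(j+1)^-$ by $g$, $b$, $\oplus$ and $\ominus$.

Modulo $\approx_j$, the words $b\oplus$ and $b\ominus$ generate a finite aperiodic semigroup $H$. Let $e$ be a product of these two words that represents an idempotent of the minimal ideal of $H$. Then $eHe$ is a group, which is trivial by aperiodicity. So $eye\approx_je$ for every product $y$ of the generators. Define
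$$z={\oplus}\,e\,g\,{\ominus}\,e\,b\,{\ominus},\qquad g_{j+1}=e\,g\,z,\qquad b_{j+1}=e\,b\,z.$$
The word $g_{j+1}$ contains $g\oplus$. The word $b_{j+1}$ is a product of factors $b\oplus$, $b\ominus$ and $g\ominus$. Since $g$ and $b$ contain no $(j+1)$-letters, both listed properties follow.

Now fix $u$, and compare $uegz$ with $uebz$. The $j$-views agree on the prefix $ue$. They also agree on the suffix $z$, because $g\approx_jb$. By the choice of $e$, and again because $g\approx_jb$, the value of $\mathrm{st}_j$ just before each of the displayed factors $g$ and $b$ of $z$ is $\mathrm{st}_j(ue)$. So every $j$-view in the factor where the two words differ occurs again in $z$.

Consequently, the last position satisfying a given pure-past formula of depth at most $j$ lies in $z$ in both words, lies in $ue$ in both, or exists in neither. When it exists, it has the same $j$-view in both. Hence $\mathrm{st}_{j+1}(uegz)=\mathrm{st}_{j+1}(uebz)$. ■

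The word $g_d{\dashv}$ satisfies $\psi$, and $b_d{\dashv}$ does not. Their last positions have the same $d$-view. By Lemma 1(1), they satisfy the same pure-past FOLTL sentences of depth $d$, a contradiction. ∎
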